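# TrimGuard: Near-Optimal Subsampling for Provably Robust Point Cloud Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

PointGuard certifies a point cloud classifier against modified, added and deleted points by voting over uniform subsamples of $k$ out of $n$ points. Its certificate covers about $n/k$ points, so $k$ must be small, and a small uniform subsample represents the cloud poorly. Discrepancy theory provides far better subsets. However, one adversarial point can change such a subset completely, which destroys the certificate.

In this work, we show that the two properties are compatible. Our defense, TrimGuard, removes a small fraction of PointGuard's subsample. It keeps PointGuard's certificate up to a factor arbitrarily close to one. For every family of bounded test functions on every domain, its subsample attains the worst-case error of the best $k$-point subsets, up to a factor polylogarithmic in $k$ and an additive $\tilde O(1/k)$. We also prove a matching lower bound against all black-box defenses. Thus certifying $r$ points costs essentially as much as compressing the cloud to $n/r$ points. For classifiers with margin $\gamma$ on 3D clouds, the optimal certified size is $\tilde\Theta(n\gamma^{3/2})$ under halfspace counts and $\tilde\Theta(n\gamma)$ under box counts. PointGuard achieves $\tilde\Theta(n\gamma^2)$ in both cases.

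## 1. Introduction

Point cloud classifiers are used in driving and robotics, where mistakes are costly. An attacker who edits a few points can often change their predictions [2]. A certified defense proves that no attack on at most $r$ points succeeds.

PointGuard, due to Liu, Jia and Gong [1], turns any classifier into such a defense by voting over uniform $k$-point subsamples. Its authors proved that their certificate is tight *for this sampler*. They also observed a tradeoff: reducing $k$ improves robustness and hurts accuracy. Their tightness theorem does not say whether this tradeoff is inherent or is an artifact of uniform sampling.

There is reason to suspect the sampler. A uniform subsample preserves the fraction of points in every box to within about $k^{-1/2}$, whereas a well-chosen subset achieves nearly $k^{-1}$. But choosing well requires looking at the whole cloud, including the attacker's points. PointGuard's proof works because its sampler usually never sees those points.

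**Our work:** We propose TrimGuard, which draws PointGuard's $k$ points and discards $s$ of them. It chooses which to discard using a noisy summary of the whole cloud. We prove three results.

First, TrimGuard satisfies PointGuard's certification inequality with one additional factor. When $s=k/100$, the same label probabilities certify at least 98% as many points, up to integer rounding.

Second, the remaining points form a nearly optimal subsample for any prescribed family of test functions. The loss does not depend on the number of tests, the size of the domain, or $n$. It also adapts to the clean cloud, although the attacker may place points anywhere.

Third, no defense that accesses the classifier through queries can do substantially better, even if it uses adaptive queries, synthetic clouds, or a rule other than voting.

Our contributions can be summarized as follows:

- We construct a subsampler that combines the stability of uniform sampling with near-optimal discrepancy.
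- We determine the best tradeoff between margin and certified size for black-box defenses, up to logarithmic factors.
- We identify when PointGuard is already optimal and when it loses a polynomial factor.

## 2. Background and Related Work

**Point clouds and attacks:** A cloud is a finite nonempty multiset in an arbitrary set $X$, such as $\mathbb R^3$. We write $\mu_T$ for the uniform distribution on a cloud $T$. Following [1], the perturbation size is
$$\eta(T,T^*)=\max\{|T|,|T^*|\}-|T\cap T^*|.$$

**Quality of a subsample:** Fix a family $\mathcal F$ of functions $X\to[-1,1]$. Without loss of generality it contains the constant $1$. Define
$$d(T,T')=\sup_{\varphi\in\mathcal F}\big|\mathbb E_{\mu_T}\varphi-\mathbb E_{\mu_{T'}}\varphi\big|.$$
Examples include range counts, kernel distances and, on a bounded domain, the earth mover's distance. For $Y\subseteq X$, the *halving error* is
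$$\varepsilon_k(Y)=\sup_{T\text{ in }Y,\ |T|=2k}\ \ \min_{S\subseteq T,\ |S|=k}d(S,T).$$
No method of selecting $k$ points, robust or not, has worst-case error below $\varepsilon_k(Y)$ over clouds in $Y$. We write $\varepsilon_k(T)$ when $Y$ is the set of points occurring in $T$.

**Existing certified defenses:** PointCert [3] derandomizes PointGuard by hashing the points into groups, without balancing the groups geometrically. Gaussian smoothing [4] certifies small coordinate changes. Blum et al. [5] proved limits on smoothing with additive noise. Our lower bound concerns point perturbations and covers all query algorithms.

**Existing subsamplers:** Discrepancy-based halving [6] and kernel thinning [7] beat the rate $k^{-1/2}$ but come without a certificate of PointGuard's type. The low-sensitivity coresets of Yoshida and Ito [8] and Dong and Yoshida [9] use independent importance sampling, which has the Monte Carlo rate.

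**Differential privacy:** The closest results concern private query release. Muthukrishnan and Nikolov [10] and Nikolov, Talwar and Zhang [11] related its error to discrepancy. We borrow their use of correlated noise and of partial colorings. Their upper bounds need a finite universe fixed in advance, and privacy is impossible even for thresholds on the real line [12]. Bassily et al. [13] handled infinite domains using public samples, with a private sample size of order $\alpha^{-2}$ for error $\alpha$. We also use a few samples to choose which statistics to perturb. Nikolov, Tang and Ullman [14] gave discrepancy-based bounds on the maximum error for small datasets, with a polynomial gap to the lower bound. We need only stability in total variation, which is weaker than privacy. For this notion we obtain a polylogarithmic gap, no dependence on the universe, and an output that is a subset of the input.

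## 3. Our TrimGuard

We first describe the sampler. We then state its certificate, its error bound and the lower bound, and finally discuss computation. Throughout, $k\ge2$ and $1\le s\le k/2$ are integers. The symbol $\lesssim$ hides absolute constants, $|\cdot|$ is the Euclidean norm of a vector, and matrix norms are operator norms unless indicated.

### 3.1 Building our TrimGuard

Let $u(x)=(\varphi(x))_{\varphi\in\mathcal F}\in\ell_\infty(\mathcal F)$, and let $\bar u(T)$ be the mean of $u$ over $T$. Then $d(T,T')=\|\bar u(T)-\bar u(T')\|$.

We identify a list of $q$ vectors with the map $U:\mathbb R^q\to\ell_\infty(\mathcal F)$ that has them as columns. Put $\ell(U)=\mathbb E\|U\zeta\|$, where $\zeta$ is standard Gaussian. A *factorization* is an identity $U=GV$, where the columns of the $q\times q$ matrix $V$ have length at most one and vanish wherever those of $U$ do. Its *cost* is $\ell(G)$.

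Our plan is to split $u(x)$ into two parts. The first is $Gv(x)$, where $v(x)$ has bounded length. We average $v$ over the whole cloud and mask the result with noise. The second is a residual, which we estimate by sampling. The split must be defined on all of $X$, yet be determined by so few samples that they usually avoid the attacker's points.

**Predicting a point from anchors:** Suppose we are given $O\subseteq X$, anchors $A\in X^m$ and a context $C\in X^m$. Let $w=u\mathbf 1_O$, and set $w(\bot)=0$ for a blank symbol $\bot$. For a tuple $z$, let $U_z$ have columns $w(z_i)$. For $z\in(X\cup\{\bot\})^m$, choose
$$R(z)\in\operatorname*{argmin}_{R\in\mathbb R^{m\times m},\ \|R\|\le4}\ \ell(U_z-U_AR).\tag{1}$$
Let $\tilde C$ keep each entry of $C$ independently with probability $1/4$ and blank the rest. Let $\tilde C^{i\leftarrow x}$ be $\tilde C$ with slot $i$ overwritten by $x$. The *predictor* is
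$$h(x)=\frac1m\sum_{i=1}^mh_i(x),\qquad h_i(x)=\mathbb E_{\tilde C}\big[R(\tilde C^{i\leftarrow x})e_i\big].\tag{2}$$

**Algorithm 1 (the sampler).** The input is a cloud $T$ with at least $k$ points. Set $J=\lceil\log_2k\rceil$ and $m=\lfloor s/(2J+2)\rfloor$. If $m=0$, set $\hat u=0$ and go to Step 4.

1. Set $O_1=X$. For $j=1,\dots,J$:
   - Draw $A_j,C_j\sim\mu_T^m$ independently, and form the predictor $h^{(j)}$ of $(O_j,A_j,C_j)$.
   - Choose a factorization $U_{A_j}=G_jV_j$ whose cost is within $1$ of the infimum.
   - Set $O_{j+1}=\{x\in O_j:|V_jh^{(j)}(x)|>16\}$.
2. Let $G=(G_1,\dots,G_J)$. Let $v(x)\in\mathbb R^{mJ}$ have $j$th block $V_jh^{(j)}(x)$ if $x\in O_j\setminus O_{j+1}$, and zero otherwise.
3. Draw $b_1,\dots,b_m\sim\mu_T$ and a standard Gaussian $\zeta$ independently. Form the *sketch*
$$\hat u=G\Big(\mathbb E_{\mu_T}v+\frac{16}m\zeta\Big)+\frac1m\sum_{i=1}^m\big(u(b_i)-Gv(b_i)\big).$$
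4. Independently draw a uniform $k$-point subsample $W$ of $T$ without replacement. Return the $(k-s)$-point cloud $S(T)\subseteq W$ whose mean $\bar u$ is closest to $\hat u$.

All selections and ties are resolved by fixed rules that do not otherwise consult $T$. For a base classifier $f$, let $p_i=\Pr(f(S(T))=i)$. TrimGuard predicts $g(T)=\operatorname{argmax}_ip_i$.

### 3.2 Deriving the Certified Perturbation Size

**Overview of our derivation:** Perturbing $r$ points changes the law of the sketch by at most $sr/n$ in total variation. If that law is held fixed, trimming and then classifying is just a randomized classifier of $W$. The argument of [1] applies to that classifier.

**Theorem 1 (Certified Perturbation Size).** *Let $f$ be arbitrary and $|T|=n\ge k$. Suppose $p_y\ge\underline{p_y}\ge\overline p_e\ge\max_{i\ne y}p_i$, and put $\Delta=\underline{p_y}-\overline p_e$. If $|T^*|=t$, $\eta(T,T^*)\le r$ and*
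$$\Big(1+\frac{2sr}n\Big)\frac{\binom tk}{\binom nk}-2\,\frac{\binom{\max(n,t)-r}k}{\binom nk}+1-\Delta<0,\tag{3}$$
*then $g(T^*)=y$. Here $\binom jk=0$ for $j<k$.*

Setting $s=0$ recovers PointGuard's inequality, apart from its rounding of the probability bounds to multiples of $1/\binom nk$.

**Corollary 1 (Point Perturbation Attacks).** *If PointGuard's inequality with gap $\Delta$ certifies $r^*$ perturbed points, then TrimGuard with the same $k$ and $\Delta$ certifies $\lfloor r^*/(1+2s/k)\rfloor$ perturbed points.*

*Proof.* See Appendix A for both statements. ∎

### 3.3 Deriving the Subsampling Error

**Overview of our derivation:** A theorem of Dadush, Nikolov, Talwar and Tomczak-Jaegermann [15] converts small halving error into a cheap factorization of any short list of points. Ridge regression then shows that the minimum in (1) is small. However, the coefficients that $R(z)$ assigns to one point depend on the entire list $z$, and we need a function of that point alone.

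The main step is to show that the averaging in (2) removes this dependence at a cost of $O(\log^2k)$. We interpolate between using the context $C$ and using the fresh points themselves as context. The resulting polynomial is close to one of logarithmic degree, so Markov's polynomial inequality controls it at the endpoint. This adapts an idea from Pisier's bound on the Rademacher projection [19].

**Theorem 2 (Subsampling Error).** *For every $X$, every $\mathcal F$ and every cloud $T$ with at least $2k$ points,*
$$\mathbb E\,d(S(T),T)\ \lesssim\ \frac ks\,(\log k)^7\Big(\varepsilon_k(T)+\frac1k\Big).$$

*Proof.* See Appendix B. ∎

Suppose the right side, with its constant, is at most $\gamma/10$, and $f$ returns $y$ on every $(k-s)$-point sub-cloud within distance $\gamma$ of $T$. Then $p_y\ge0.9$, and $\Omega(n/k)$ points are certified. Nothing is assumed about how $f$ treats points outside $T$. This matters for max-pooling networks, which a single outlier can disturb.

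Some logarithmic loss is necessary. For thresholds on the line, $\varepsilon_k\le1/(2k)$. Encode each of $k$ bits by the position of $cn/k$ points, for a small constant $c$. A sampler whose law moves by at most $2kr/n$ then releases all prefix sums with $(0,2c)$-differential privacy. By [22, Theorem 1], such a release has expected maximum error $\Omega(\log^{3/2}k)$. So the sampler has worst-case expected error $\Omega(k^{-1}\log^{3/2}k)$.

### 3.4 Tightness among All Black-Box Defenses

An *$N$-query defense* is a randomized algorithm that receives an $n$-point cloud $T$ and evaluates $f$ on at most $N$ clouds of its choice. It then returns a label or abstains. In this subsection and Section 4, the labels are $0$ and $1$.

- The defense is **sound at size $r$** if each $f$ has an associated classifier $g_f$ with the following property. On every $T$, with probability at least $0.9$, the defense either abstains or returns a label that $g_f$ assigns to every $T^*$ with $\eta(T,T^*)\le r$.
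- The defense is **complete at margin $\gamma$ on $Y$** if it returns $y$ with probability at least $0.9$ whenever $T$ lies in $Y$ and $f=y$ on all clouds within distance $\gamma$ of $T$.

**Theorem 3 (Tightness).** *Suppose an $N$-query defense is sound at size $r\ge1$ and complete at margin $\gamma$ on $Y$. Then every integer $k$ with $\lceil8\ln(3N)\rceil\,n/r\le k\le n$ satisfies*
$$\varepsilon_k(Y)\le2\gamma\,(1+8\ln k).$$

*Proof.* See Appendix C. The proof uses only modification attacks. ∎

Together, Theorems 1–3 say that the margin needed to certify $r$ points is the halving error at $k\approx n/r$, up to logarithmic factors and the additive term $1/k$.

### 3.5 Computing the Certified Perturbation Size

As in [1], one runs the sampler repeatedly, computes Clopper–Pearson bounds on the label probabilities, and checks (3). We make no running-time claim for arbitrary $\mathcal F$. The next result covers halfspaces, balls and boxes in fixed dimension.

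**Proposition 1.** *Suppose $\mathcal F$ consists of indicator functions whose distinct restrictions to any $q$ points can be listed in time $q^{O(1)}$. Then a variant of Algorithm 1 uses $n\,k^{O(1)}$ real arithmetic operations and random draws. It satisfies Theorem 1, and it satisfies Theorem 2 with $(\log k)^{O(1)}$ in place of $(\log k)^7$ and a constant depending on $\mathcal F$.*

*Proof.* See Appendix D. ∎

## 4. Comparison with PointGuard

Here $\mathcal F$ and $Y$ are fixed, $\gamma$ is small, and $n$ is sufficiently large in terms of $\gamma$. The number of queries satisfies $200\le N\le\gamma^{-O(1)}$. Tildes hide powers of $\log k$ or $\log(1/\gamma)$.

**Corollary 2.** *Suppose $\varepsilon_k(Y)=\tilde\Theta(k^{-\beta})$ with $0<\beta\le1$. Among defenses complete at margin $\gamma$ on $Y$, the largest sound size is $\tilde\Theta(n\gamma^{1/\beta})$, and TrimGuard attains it. PointGuard with its best choice of $k$ attains $\tilde\Theta(n\gamma^{\max\{1/\beta,\,2\}})$.*

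*Proof.* See Appendix E. ∎

Uniform subsampling is therefore optimal, up to logarithms, exactly when $\beta\le1/2$. For $Y=[0,1]^3$, known discrepancy bounds give the following rates.

| Test functions | $\beta$ | PointGuard | TrimGuard, and best possible |
|---|---|---|---|
| Axis-parallel boxes [6] | $1$ | $\tilde\Theta(n\gamma^2)$ | $\tilde\Theta(n\gamma)$ |
| Fixed-width Gaussian bumps centered in $Y$ [24] | $1$ | $\tilde\Theta(n\gamma^2)$ | $\tilde\Theta(n\gamma)$ |
| Halfspaces [6] | $2/3$ | $\tilde\Theta(n\gamma^2)$ | $\tilde\Theta(n\gamma^{3/2})$ |
| Lipschitz functions (earth mover's distance) | $1/3$ | $\tilde\Theta(n\gamma^3)$ | $\tilde\Theta(n\gamma^3)$ |

In the last row, pairing points within grid cells gives $\varepsilon_k\lesssim k^{-1/3}$, and a grid of $2k$ points gives the reverse bound.

## 5. Conclusion

Trimming a uniform subsample retains its certificate and makes its error nearly optimal. With our lower bound, this reduces optimal black-box certification under a margin to a classical question about discrepancy. The results are asymptotic, and we report no experiments. The best power of the logarithm in Theorem 2 lies between $3/2$ and $7$. Reducing it is the natural next step toward gains at practical cloud sizes.

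## References

[1] H. Liu, J. Jia, N. Z. Gong. PointGuard: Provably robust 3D point cloud classification. CVPR, 2021.

[2] C. Xiang, C. R. Qi, B. Li. Generating 3D adversarial point clouds. CVPR, 2019.

[3] J. Zhang, J. Jia, H. Liu, N. Z. Gong. PointCert: Point cloud classification with deterministic certified robustness guarantees. CVPR, 2023.

[4] J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.

[5] A. Blum, T. Dick, N. Manoj, H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. JMLR, 2020.

[6] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

[7] R. Dwivedi, L. Mackey. Kernel thinning. JMLR, 2024.

[8] Y. Yoshida, S. Ito. Average sensitivity of Euclidean $k$-clustering. NeurIPS, 2022.

[9] J. Dong, Y. Yoshida. A batch-to-online transformation under random-order model. arXiv:2306.07163.

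[10] S. Muthukrishnan, A. Nikolov. Optimal private halfspace counting via discrepancy. STOC, 2012.

[11] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: The sparse and approximate cases. STOC, 2013.

[12] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS, 2015.

[13] R. Bassily, A. Cheu, S. Moran, A. Nikolov, J. Ullman, Z. S. Wu. Private query release assisted by public data. ICML, 2020.

[14] A. Nikolov, H. Tang, J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358.

[15] D. Dadush, A. Nikolov, K. Talwar, N. Tomczak-Jaegermann. Balancing vectors in any norm. FOCS, 2018.

[16] W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. Random Structures & Algorithms, 1998.

[17] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. European J. Combinatorics, 1986.

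[18] J. Tropp. Improved analysis of the subsampled randomized Hadamard transform. Advances in Adaptive Data Analysis, 2011.

[19] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[20] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.

[21] J.-C. Deville, C.-E. Särndal. Calibration estimators in survey sampling. JASA, 1992.

[22] K. Bairaktari, M. E. Dahl, K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.

[23] R. Motwani, A. Naor, R. Panigrahy. Lower bounds on locality sensitive hashing. SoCG, 2006.

[24] J. Phillips, W. M. Tai. Near-optimal coresets of kernel density estimates. Discrete & Computational Geometry, 2020.

[25] N. Bansal. Constructive algorithms for discrepancy minimization. FOCS, 2010.

[26] S. Mendelson, R. Vershynin. Entropy and the combinatorial dimension. Inventiones Mathematicae, 2003.

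## A. Proof of Theorem 1 and Corollary 1

**Stability of the sketch:** Let $E=T\cap T^*$. Then
$$\theta:=\mathrm{TV}(\mu_T,\mu_{T^*})\le1-\frac{|E|}{\max(n,t)}\le\frac rn.$$
If $m=0$, the sketch is constant. Otherwise Steps 1–3 draw $(2J+1)m$ points. We can couple the two runs so that all these points agree except with probability $(2J+1)m\theta$.

When they agree, so do $G$, $v$ and the residual average. At most one block of $v(x)$ is nonzero, so $|v(x)|\le16$ for every $x\in X$. Hence $|\mathbb E_{\mu_T}v-\mathbb E_{\mu_{T^*}}v|\le32\theta$. The two Gaussian laws are then at total variation distance at most
$$\frac{32\theta}{(16/m)\sqrt{2\pi}}\le m\theta.$$
In total, the laws of the two sketches differ by at most $(2J+2)m\theta\le sr/n$.

**Deriving the certificate:** Since $\Delta\le1$, condition (3) forces $|E|\ge\max(n,t)-r\ge k$. Label repeated points so that $T$ and $T^*$ are sets with intersection $E$. Fix $i\ne y$. For a $k$-point cloud $W$, let $\psi(W)\in[-1,1]$ be the probability of label $y$ minus that of label $i$, when $W$ is trimmed using a sketch of $T$.

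Put $a=\binom{|E|}k/\binom nk$ and $\kappa=\binom tk/\binom nk$. Let $\bar\psi$ be the mean of $\psi$ over the $k$-subsets of $E$. Then
$$\Delta\le p_y-p_i\le a\bar\psi+1-a.$$
A uniform $k$-subset of $T^*$ lies in $E$ with probability $a/\kappa$. Allowing for the change of sketch, the label probabilities at $T^*$ satisfy
$$p_y^*-p_i^*\ge\frac a\kappa\bar\psi-\Big(1-\frac a\kappa\Big)-\frac{2sr}n\ge\frac{\Delta-1+2a-\kappa(1+2sr/n)}\kappa.$$
The right side is positive by (3). This proves Theorem 1. ∎

**Deriving Corollary 1:** Let $a(r)=\binom{n-r}k/\binom nk$. The ratio $\binom{M-r}k/\binom Mk$ is nondecreasing in $M$. So the uniform subsamples of $T$ and $T^*$ differ by at most $1-a(r)$ in total variation, and
$$\mathrm{TV}\big(S(T),S(T^*)\big)\le1-a(r)+\frac{sr}n\le\frac{(k+s)r}n.\tag{4}$$
PointGuard's inequality at $t=n$ gives $1-a(r^*)<\Delta/2\le1/2$. Hence, for $j<r^*$,
$$a(j)-a(j+1)=\frac{k\,a(j)}{n-j}\ge\frac k{2n}.$$
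If $r\le r^*/(1+2s/k)$, then $a(r)-a(r^*)\ge sr/n$. The middle expression in (4) is therefore below $\Delta/2$, so $y$ remains the most likely label. ∎

## B. Proof of Theorem 2

Define the hereditary discrepancy of $U=(u_1,\dots,u_q)$ by
$$\operatorname{hd}(U)=\max_{I\subseteq[q]}\ \min_{\sigma\in\{\pm1\}^I}\Big\|\sum_{i\in I}\sigma_iu_i\Big\|.$$
We use the following known facts.

- **(F1)** The functional $\ell$ is a norm, is at most the sum of the column norms, and satisfies $\ell(UM)\le\ell(U)\|M\|$. For uniform signs $\sigma$, we have $\mathbb E\|U\sigma\|\le\sqrt{\pi/2}\,\ell(U)$. See [19]. In particular, the inner dimension of a factorization is immaterial, since $G$ can be restricted to the column space of $V$.
- **(F2)** In any normed space, every $U$ with $q$ columns has a factorization of cost $\lesssim\operatorname{hd}(U)\log^{5/2}(2q)$. This is the factorization theorem of [15], applied in the span of the columns.
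- **(F3)** Conversely, $\operatorname{hd}(U)\lesssim\ell(G)$ for every factorization $U=GV$ [16]. For every $\omega\in[0,1]^q$, some $\omega'\in\{0,1\}^q$ satisfies $\|U(\omega-\omega')\|\le\operatorname{hd}(U)$ [17].
- **(F4)** Draw a fixed number of matrices uniformly without replacement from a finite family of positive semidefinite $q\times q$ matrices of norm at most $B$. If their sum has expectation $I$, then it dominates $I/2$ except with probability $qe^{-1/(8B)}$ [18, Theorem 2.2].
- **(F5)** A polynomial $P$ of degree at most $D$ with values in a normed space satisfies $\|P'(-1)\|\le D^2\max_{[-1,1]}\|P\|$. This is Markov's polynomial inequality, composed with a norming functional.

Throughout this appendix, $Y$ is the set of points occurring in $T$, and $\mu=\mu_T$.

### Factorization and regression

**Lemma 1.** *There is $\Lambda$ with $1\le\Lambda\lesssim(k\varepsilon_k(Y)+1)\log^{5/2}k$ such that every list of at most $2k$ vectors from $u(Y)\cup\{0\}$ has a factorization of cost at most $\Lambda$.*

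*Proof.* Zero columns can be ignored. Fix $x_0\in Y$. Pad any list of at most $2k$ points of $Y$ to length $2k$ with copies of $x_0$. An optimal halving gives signs with $\sum_i\sigma_i=0$ and $\|\sum_i\sigma_iu(x_i)\|\le2k\varepsilon_k(Y)$. This sum equals $\sum_i\sigma_i(u(x_i)-u(x_0))$, in which the padding contributes nothing.

The same argument applies to every sublist. So the columns $u(x_i)-u(x_0)$ have hereditary discrepancy at most $2k\varepsilon_k(Y)$. Factor them as $GV$ by (F2). Then
$$U=\sqrt2\,\big(G,\ u(x_0)\big)\cdot\frac1{\sqrt2}\begin{pmatrix}V\\ \mathbf 1^\top\end{pmatrix}$$
has cost at most $\sqrt2(\ell(G)+1)$. ∎

The next lemma is a ridge regression argument in the style of [20].

**Lemma 2.** *Let $U$ have $q$ columns and a factorization of cost at most $\Lambda$. Let $A\subseteq[q]$ be a uniform subset of a fixed size $a\ge q/8$, and let $\tau>0$. Except with probability $qe^{-\tau/12}$, there is $R\in\mathbb R^{A\times[q]}$ such that*
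$$\|R\|\le4,\qquad\text{every row of }R\text{ has length}\le4/\sqrt\tau,\qquad\ell(U-U_AR)\le4\sqrt\tau\,\Lambda.$$

*Proof.* Write $U=GV$, let $v_i$ be the columns of $V$, and put $H_A=V_AV_A^\top+\tau I$. We first show that $VV^\top\preceq16H_A$ with the stated probability. If $q\le16\tau$, this always holds because $VV^\top\preceq qI$.

Otherwise $a\ge2\tau$. Put $H=(a/q)VV^\top+\tau I$ and consider the matrices
$$H^{-1/2}\big(v_iv_i^\top+(\tau/a)I\big)H^{-1/2}.$$
Each has norm at most $1/\tau+1/a\le3/(2\tau)$, and their sum over $A$ has expectation $I$. By (F4), $H_A\succeq H/2\succeq VV^\top/16$ except with probability $qe^{-\tau/12}$.

On this event $\|H_A^{-1/2}V\|\le4$. Set $R=V_A^\top H_A^{-1}V$. The first two claims follow from $\|V_A^\top H_A^{-1/2}\|\le1$ and $|H_A^{-1/2}v_i|\le\tau^{-1/2}$. Finally, $V-V_AR=\tau H_A^{-1}V$ has norm at most $4\sqrt\tau$, and (F1) gives the third claim. ∎

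### The predictor on fresh points

**Lemma 3.** *Fix $O\subseteq X$ and $1\le m\le k/3$. Let $A,C,B\sim\mu^m$ and $x\sim\mu$ be independent, and let $h$ be the predictor (2).*

*(a) For every fixed $A$ and every $\alpha\in\mathbb R^m$, we have $\mathbb E_{C,x}\langle\alpha,h(x)\rangle^2\le64|\alpha|^2/m$.*

*(b) The map $Q$ with columns $w(b_i)-U_Ah(b_i)$ satisfies $\mathbb E\,\ell(Q)\lesssim\Lambda\log^{5/2}k$.*

*Proof of (a).* The tuple $\tilde C^{i\leftarrow x}$ has the law of $\tilde C$ conditioned on slot $i$ being kept. By Jensen's inequality,
$$\mathbb E\langle\alpha,h(x)\rangle^2\le\frac4m\sum_i\mathbb E\big[\mathbf 1\{i\text{ kept}\}\langle\alpha,R(\tilde C)e_i\rangle^2\big]\le\frac4m\,\mathbb E|R(\tilde C)^\top\alpha|^2\le\frac{64|\alpha|^2}m.$$

*Proof of (b).* We proceed in five steps.

**Matching points to slots:** Let $Q_j$ have columns $w(b_i)-U_Ah_{i+j}(b_i)$, with indices modulo $m$. Then $Q$ is the average of $Q_0,\dots,Q_{m-1}$. The $b_i$ are i.i.d. and independent of $(A,C)$, and $\ell$ is invariant under column permutations. So all $\ell(Q_j)$ have the same law, and it suffices to bound $\mathbb E\,\ell(Q_0)$.

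**Symmetrizing:** Draw $2m$ i.i.d. points $Z=(z_i^+,z_i^-)_{i\le m}$ from $\mu$ and independent uniform signs $\sigma_i$. Realize the samples as $b_i=z_i^{\sigma_i}$ and $c_i=z_i^{-\sigma_i}$.

The $3m$ points of $A$ and $Z$ are exchangeable. Thus Lemmas 1 and 2 apply with $q=3m$ and $\tau=36\ln k$. Except with probability $k^{-2}$, there is $R_0$ with
$$\|R_0\|\le4,\qquad\ell(U_Z-U_AR_0)\le\Lambda':=24\Lambda\sqrt{\ln k}.$$
We always have $\|U_A\alpha\|\le\sqrt m|\alpha|$, so $\ell(Q_0)\le m(1+4\sqrt m)$. The exceptional event therefore contributes $O(1)$. Fix $A$ and $Z$ outside it. The signs $\sigma$ remain uniform.

For $\xi\in\{-1,0,1\}^m$, let $z(\xi)$ hold $z_i^{\xi_i}$ in slot $i$, or a blank if $\xi_i=0$. Put
$$\Psi(\xi)=U_{z(\xi)}-U_AR(z(\xi)).$$
Selecting the corresponding columns of $R_0$, with zero columns for blanks, gives a competitor in (1). Hence $\ell(\Psi(\xi))\le\Lambda'$ for every $\xi$.

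**Interpolating:** For $\rho\in[-1,1]$, let $\mathbb E_\rho$ denote expectation over independent $\xi_i$ with
$$\Pr(\xi_i=\sigma_i)=\frac{1+\rho}8,\qquad\Pr(\xi_i=-\sigma_i)=\frac{1-\rho}8,\qquad\Pr(\xi_i=0)=\frac34.$$
Let $\Phi(\rho)$ be the map, depending on $\sigma$, whose $i$th column is $\mathbb E_\rho[\Psi(\xi^{i\leftarrow\sigma_i})e_i]$. At $\rho=-1$, the tuple $z(\xi)$ has the law of $\tilde C$. Therefore $\Phi(-1)=Q_0$.

By independence of the coordinates,
$$\frac{1+\rho}8\,\Phi(\rho)=\mathbb E_\rho\big[\Psi(\xi)\operatorname{diag}(\mathbf 1\{\xi_i=\sigma_i\})\big].$$
Give maps that depend on $\sigma$ the norm $\|\cdot\|_*=\mathbb E_\sigma\ell(\cdot)$. By (F1),
$$\|(1+\rho)\Phi(\rho)\|_*\le8\Lambda'\qquad(-1\le\rho\le1).\tag{5}$$

**Bounding the high-degree terms:** The law of $\xi$ under $\mathbb E_\rho$ has density $\prod_l(1+\rho\sigma_l\xi_l)$ with respect to its law under $\mathbb E_0$. Hence $\Phi(\rho)=\sum_j\rho^j\Phi_j$ is a polynomial. Write $\sigma_I$ and $\xi_I$ for products over $I$. For $j\ge1$, the $i$th column of $\Phi_j$ is
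$$-U_A\sum_{I\subseteq[m]\setminus\{i\},\ |I|=j}\sigma_I\,\alpha_I,\qquad\alpha_I=\mathbb E_0\big[\xi_I\,R(z(\xi^{i\leftarrow\sigma_i}))e_i\big].$$
The term $w(b_i)$ has dropped out because $\mathbb E_0\xi_I=0$.

Since $\mathbb E_0\xi_l^2=1/4$, the functions $2^{|I|}\xi_I$ are orthonormal. Bessel's inequality gives $\sum_I4^{|I|}|\alpha_I|^2\le16$. The vectors $\alpha_I$ depend on $\sigma$ only through $\sigma_i$, so
$$\mathbb E_\sigma\Big|\sum_{|I|=j}\sigma_I\alpha_I\Big|^2\le16\cdot4^{-j}.$$
Summing the column norms yields $\|\Phi_j\|_*\le4m^{3/2}2^{-j}$. Let $\Phi_{\le D}$ be the truncation at degree $D=\lceil2\log_2k\rceil$. Then $\|\Phi(\rho)-\Phi_{\le D}(\rho)\|_*\le4$ on $[-1,1]$.

**Passing to the endpoint:** The polynomial $P(\rho)=(1+\rho)\Phi_{\le D}(\rho)$ has degree at most $D+1$. By (5), its norm is at most $8\Lambda'+8$ on $[-1,1]$. Also $P'(-1)=\Phi_{\le D}(-1)$. So (F5) gives
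$$\mathbb E_\sigma\ell(Q_0)=\|\Phi(-1)\|_*\le(D+1)^2(8\Lambda'+8)+4\lesssim\Lambda\log^{5/2}k.\qquad∎$$

### The error of the sketch

**Lemma 4.** $\ \mathbb E\|\hat u-\bar u(T)\|\lesssim\Lambda s^{-1}\log^{9/2}k$.

*Proof.* If $m=0$, the error is $1$ and $s\lesssim\log k$, so the claim holds. Assume $m\ge1$, so that $s/(4J+4)\le m\le k/8$.

Condition on the rounds before $j$. The matrix $V_j$ does not depend on $C_j$, and its squared Frobenius norm is at most the number of anchors in $O_j$. Applying Lemma 3(a) to its rows gives
$$\mathbb E|V_jh^{(j)}(x)|^2\le64\,\mu(O_j).$$
By Markov's inequality, the conditional expectation of $\mu(O_{j+1})$ is at most $\mu(O_j)/4$. In particular, $\mathbb E\mu(O_{J+1})\le2^{-J}\le1/k$.

Let $Q^*$ have columns $u(b_i)-Gv(b_i)$. If $b_i\in O_j\setminus O_{j+1}$, this is the $i$th column of the map in Lemma 3(b) for round $j$. If $b_i\in O_{J+1}$, it has norm one. Zeroing columns does not increase $\ell$, so
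$$\mathbb E\,\ell(Q^*)\lesssim J\Lambda\log^{5/2}k+m\,\mathbb E\mu(O_{J+1})\lesssim\Lambda\log^{7/2}k.$$

The difference $\hat u-\bar u(T)$ equals $16G\zeta/m$ plus the sampling error of $u-Gv$ on $b_1,\dots,b_m$. Symmetrization and (F1) bound its expected norm by
$$\frac{16J(\Lambda+1)}m+\frac{\sqrt{2\pi}}m\,\mathbb E\,\ell(Q^*)\lesssim\frac{\Lambda\log^{9/2}k}s.\qquad∎$$

### Existence of a good trimming

The proof of the last lemma constructs bounded calibration weights, in the sense of [21], and rounds them.

**Lemma 5.** *There are weights $\omega\in[0,1]^k$, depending on $W=(x_1,\dots,x_k)$, with*
$$\mathbb E\Big\|\sum_i\omega_iu(x_i)-(k-s)\bar u(T)\Big\|\lesssim\frac ks\Lambda\sqrt{\log k}.\tag{6}$$
*Moreover, $\mathbb E\min_{S\subseteq W,\,|S|=k-s}d(S,T)\lesssim\Lambda s^{-1}\sqrt{\log k}$.*

*Proof.* Put $\delta=s/k$ and $\tau=192\delta^{-2}\ln k$. Draw $x_1,\dots,x_k,x_1',\dots,x_k'$ from $T$ without replacement. Split $[k]$ into $I_1$ and $I_2$, each of size at least $k/4$. Let
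$$D_j=\sum_{i\in I_j}\big(u(x_i)-u(x_i')\big).$$

We first approximate $D_1$ using the points $x_i$ with $i\in I_2$. Condition on the unordered collection of $2k$ points, and let $U$ list their vectors. The points $x_i$ with $i\in I_2$ form a uniform subset $A$ of this collection. Lemma 2 supplies a matrix $R$, except with probability $2k^{-15}$.

Next condition on everything except the order within each pair $\{x_i,x_i'\}$ for $i\in I_1$. Then $D_1=UP\sigma$, where $\sigma$ is a vector of uniform signs. The columns of $P$ are differences of two basis vectors and have disjoint supports, so $\|P\|=\sqrt2$. Put $\lambda=RP\sigma$. By (F1),
$$\mathbb E_\sigma\|D_1-U_A\lambda\|\lesssim\sqrt\tau\,\Lambda.$$
Every row of $RP$ has squared length at most $32/\tau$. Hoeffding's inequality gives
$$\Pr(|\lambda_i|>\delta)\le2e^{-\delta^2\tau/64}=2k^{-3}.$$
Reset $\lambda$ to zero if some coordinate exceeds $\delta$ in absolute value, or if Lemma 2 failed. This happens with probability at most $4k^{-2}$. Since $\|D_1\|\le2k$, it adds $O(1)$ to the expected error.

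Treat $D_2$ symmetrically. Together, the two constructions give $\lambda\in[-\delta,\delta]^k$ with
$$\mathbb E\Big\|D_1+D_2-\sum_i\lambda_iu(x_i)\Big\|\lesssim\sqrt\tau\,\Lambda.$$
We also have
$$\mathbb E[D_1+D_2\mid W]=\frac n{n-k}\Big(\sum_iu(x_i)-k\bar u(T)\Big).$$
Set
$$\omega_i=(1-\delta)\Big(1-\frac{n-k}n\,\mathbb E[\lambda_i\mid W]\Big)\in[0,1].$$
Jensen's inequality now gives (6).

By (F3) and Lemma 1, we can round $\omega$ to a sub-cloud $S_0\subseteq W$ at an additional cost $O(\Lambda)$. Let $K=\|\sum_{x\in S_0}u(x)-(k-s)\bar u(T)\|$. Because $1\in\mathcal F$, the size of $S_0$ is within $K$ of $k-s$. Adding or removing points of $W$ to correct the size increases the error by at most $K$. Dividing by $k-s\ge k/2$ proves the second claim. ∎

**Completing the proof of Theorem 2:** By the choice made in Step 4,
$$d(S(T),T)\le2\|\hat u-\bar u(T)\|+\min_{S\subseteq W,\ |S|=k-s}d(S,T).$$
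Lemmas 4 and 5 bound the expectation by $O(\Lambda s^{-1}\log^{9/2}k)$. Substituting the bound on $\Lambda$ from Lemma 1 gives the theorem. ∎

## C. Proof of Theorem 3

Let $\mathcal A$ be the defense, and let $\mathcal B(T)$ be the set of clouds within distance $\gamma$ of $T$. Let $T,T'$ be $n$-point clouds in $Y$ with $\eta(T,T')\le r$. For every $f$, considering the value of $g_f(T')$ gives
$$\min\big\{\Pr(\mathcal A^f(T)=0),\ \Pr(\mathcal A^f(T')=1)\big\}\le0.1.\tag{7}$$

**Nearby inputs must share queries:** Let $a_T(Z)$ be the probability that $\mathcal A$ queries $Z$ on input $T$ with the constant oracle $0$. For $Z\in\mathcal B(T')$, let $b_{T'}(Z)$ be the probability that it queries $Z$ on input $T'$ with oracle $\mathbf 1_{\mathcal B(T')}$. Set $b_{T'}(Z)=0$ for other $Z$. Each of these functions has total mass at most $N$. If the queries have continuous laws, read the functions as densities of the expected query counts with respect to a common measure, and read sums as integrals.

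Take $f=\mathbf 1\{b_{T'}>a_T\}$. It differs from the first oracle only where $a_T<b_{T'}$. It differs from the second only at points of $\mathcal B(T')$ where $b_{T'}\le a_T$. So replacing either oracle by $f$ changes the corresponding run with probability at most $\sum_Z\min\{a_T(Z),b_{T'}(Z)\}$. Completeness and (7) imply
$$\sum_Z\min\{a_T(Z),b_{T'}(Z)\}\ge0.8.\tag{8}$$

**Finding a partial coloring:** This step uses the expansion of small subsets of the cube, as do lower bounds for locality-sensitive hashing [23]. Put $\nu=\lceil8\ln(3N)\rceil$ and $L=\lfloor n/k\rfloor$. Then $\nu L\le r$ and $n/L\le2k$.

Take any $j$ pairs $(x_i^+,x_i^-)$ of points of $Y$, with $1\le j\le k$. For $\sigma\in\{\pm1\}^j$, let $T_\sigma$ contain $L$ copies of each $x_i^{\sigma_i}$, padded to size $n$ with a fixed point of $Y$. Write $\mathrm{Ham}$ for Hamming distance. We claim that some $\sigma,\sigma'$ satisfy
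$$\mathrm{Ham}(\sigma,\sigma')\ge j/8,\qquad d(T_\sigma,T_{\sigma'})\le2\gamma.\tag{9}$$

Suppose first that $j\le8\nu$. Take any pair at Hamming distance $\min(\nu,j)$. If $\mathcal B(T_\sigma)$ and $\mathcal B(T_{\sigma'})$ were disjoint, completeness for the oracle $\mathbf 1_{\mathcal B(T_{\sigma'})}$ would contradict (7). So the balls meet, and (9) holds.

Now suppose that $j>8\nu$ and that (9) fails. For each $Z$ lying in some ball $\mathcal B(T_c)$, fix one such vertex $c=c_Z$. Then $b_{T_{\sigma'}}(Z)=0$ unless $\mathrm{Ham}(\sigma',c)<j/8$. Clouds $Z$ in none of the balls contribute nothing to (8).

Choose a uniform ordered pair $(\sigma,\sigma')$ at Hamming distance $\nu$. The term of (8) indexed by $Z$ vanishes unless both vertices are within $j/4$ of $c$. It is therefore at most
$$a_{T_\sigma}(Z)\,\mathbf 1\{\mathrm{Ham}(\sigma',c)\le\mathrm{Ham}(\sigma,c)\le j/4\}+b_{T_{\sigma'}}(Z)\,\mathbf 1\{\mathrm{Ham}(\sigma,c)\le\mathrm{Ham}(\sigma',c)\le j/4\}.$$
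Start from a vertex within $j/4$ of $c$ and flip $\nu$ distinct random coordinates. The distance to $c$ fails to increase only if at least half of the flips hit coordinates that disagree with $c$. By Hoeffding's inequality for sampling without replacement, this has probability at most $e^{-\nu/8}$.

Taking expectations and summing over $Z$ gives $0.8\le2Ne^{-\nu/8}\le2/3$, a contradiction. This proves (9).

**Completing the coloring:** Let $I$ be the set of coordinates where the two vertices in (9) differ. Then $|I|\ge j/8$ and
$$\Big\|\sum_{i\in I}\sigma_i\big(u(x_i^+)-u(x_i^-)\big)\Big\|\le\frac{2\gamma n}L\le4\gamma k.$$
Given a $2k$-point cloud in $Y$, split it into $k$ pairs. Apply this step repeatedly to the pairs that have no sign yet. Every pair has a sign after at most $1+8\ln k$ rounds.

Keep $x_i^{\sigma_i}$ from each pair. The mean of the kept points differs from the mean of the cloud by $1/(2k)$ times the full signed sum. This difference has norm at most $2\gamma(1+8\ln k)$. ∎

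## D. Proof of Proposition 1

We make three substitutions in Algorithm 1.

**The two minimizations:** On the span of $O(k)$ vectors $u(x)$, the norm is a maximum of $k^{O(1)}$ explicit linear forms. For maps into this span, $\ell$ lies between $\sqrt{2/\pi}$ and $O(\sqrt{\log k})$ times the largest row length. We may assume $G_j$ is such a map by taking $G_j=U_{A_j}V_j^+$, where $V_j^+$ is the pseudoinverse.

Minimize the largest row length in place of $\ell$. Then (1) and the factorization in Step 1 become semidefinite programs, which we solve deterministically to additive accuracy $1$. Appendix B uses only feasibility and upper bounds on the objective values. Those bounds grow by a factor $O(\sqrt{\log k})$.

**The predictor:** Replace (2) by an average over $k^4$ independent draws of $(i,\tilde C)$, using the same draws for every $x$. This estimate of $h(x)$ is unbiased and has mean squared error at most $16k^{-4}$. So Lemma 3(a) holds with $65$ in place of $64$, and the bound in Lemma 3(b) grows by $O(1)$. Since $65/256<1/2$, the proof of Lemma 4 still applies. Each $v(x)$ now takes $k^{O(1)}$ operations.

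**The trimming:** Minimize $\|\sum_i\omega_iu(x_i)-(k-s)\hat u\|$ over $\omega\in[0,1]^k$ by linear programming. The expected optimum is controlled by (6) and Lemma 4. Truncate $\omega$ to $O(\log k)$ binary digits and round one digit at a time, as in [17].

For each digit, use Bansal's algorithm [25]. After polynomially many repetitions, it finds a coloring with discrepancy $O(\log k)$ times the hereditary discrepancy, except with inverse-polynomial probability. The expected rounding error is $O(\Lambda\log k)$. Correct the size as in Lemma 5.

The additional random choices are independent of $T$, and $|v(x)|\le16$ still holds everywhere. Hence Appendix A applies unchanged. ∎

## E. Proof of Corollary 2

**TrimGuard:** Take $s=\lfloor k/2\rfloor$ and $k=\tilde O(\gamma^{-1/\beta})$ such that Theorem 2 gives expected error at most $\gamma/10$. Classify $200$ independent subsamples. Return a label if it receives at least 80% of the votes, and abstain otherwise.

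Under the margin condition $p_y\ge0.9$, so completeness fails with probability at most $e^{-4}$. A label of probability below $0.7$ is returned with probability at most $2e^{-4}<0.1$. For $r=\lfloor n/(8k)\rfloor$, inequality (4) shows that label probabilities move by at most $3/16<0.2$. So the defense is sound at size $r=\tilde\Omega(n\gamma^{1/\beta})$.

**All defenses:** There is $k=\tilde\Omega(\gamma^{-1/\beta})$ with $k\le n$ and $\varepsilon_k(Y)>2\gamma(1+8\ln k)$. Theorem 3 forces
$$r<\lceil8\ln(3N)\rceil\,\frac nk=\tilde O(n\gamma^{1/\beta}).$$

**What PointGuard achieves:** If $\mathcal F$ shatters $2k$ points of $Y$ with gap $\alpha$, then every signed sum of their vectors has norm at least $k\alpha$. Hence $\varepsilon_k(Y)\ge\alpha/2$. The fat-shattering dimension therefore satisfies $\operatorname{fat}(\alpha)=\tilde O(\alpha^{-1/\beta})$.

By [26, Theorem 1], the logarithm of the $L_2$ covering number at scale $\alpha$ is $O(\operatorname{fat}(c\alpha)\log(2/\alpha))$ for every probability measure, where $c>0$ is absolute. Dudley's entropy bound then shows that a uniform subsample has expected error $\tilde O(k^{-\min\{\beta,1/2\}})$. Sampling without replacement is no worse, by Hoeffding's convex comparison. The voting argument above gives the size $\tilde\Omega(n\gamma^{\max\{1/\beta,2\}})$.

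**What PointGuard cannot achieve:** It remains to prove the upper bound $O(n\gamma^2)$. Choose $x,x'\in Y$ with $u(x)\ne u(x')$. Let $T$ contain $\lfloor n/\sqrt2\rfloor$ copies of $x$, with the remaining points equal to $x'$. Let $f=\mathbf 1_{\mathcal B(T)}$.

The number of copies of $x$ in a uniform subsample is hypergeometric. For $k\le n/2$, each of its values has probability $O(k^{-1/2})$, so
$$p_1=O\big((1+k\gamma)/\sqrt k\big).$$
This is below $1/2$ when $k_0\le k\le c\gamma^{-2}$, for suitable constants $k_0$ and $c>0$. For $k<k_0$, small $\gamma$ and large $n$, we have $p_1=0$ because $1/\sqrt2$ is irrational.

PointGuard therefore needs $k>c\gamma^{-2}$. Its inequality at $t=n$ requires $(1-r/n)^k>1/2$, and so $r<n/k=O(n\gamma^2)$. ∎
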